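# Iterations versus Learning Rates in Fast Polynomial Kernel Classification: A Sharp Trade-off for Well-Spread Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast polynomial kernel classification (FPC) minimizes the empirical hinge loss over polynomials by a proximal ADMM. Its published learning rate concerns the exact minimizer. We determine, up to logarithms, the best worst-case rate that the iterates can reach on the standard simplex under Tsybakov and geometric noise conditions. We assume the default initialization, well-spread centers and degree at most the sample size $m$. A budget $e^B$ bounds the numbers of iterations and centers, the two ADMM parameters and their reciprocals. For $B$ between a multiple of $\log m$ and any power of $m$ below an explicit threshold, the best rate is $(mB^d)^{-r}$, where $d$ is the dimension and $r$ is explicit. One distribution gives the lower bound for all tunings simultaneously, and Fekete centers attain it. For $d=2$, $r$ is the exponent published for FPC. The exact minimizer has a strictly better exponent, but any fixed improvement by the iterates needs a budget $\exp(m^{\Omega(1)})$. With Fekete centers, one affine change of the inputs removes this obstruction.

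## I. Introduction

A learning algorithm for massive data is useful only if its statistical guarantee can be reached at a reasonable cost. The two issues are often studied separately: a learning rate is proved for the solution of an optimization problem, and a solver is shown to converge to that solution. This leaves open what the solver achieves when the problem grows with the sample size.

Zeng, Wu, Lin and Zhou [1] proposed FPC as a scalable alternative to support vector machines (SVM). It drops the regularization term, expands the classifier in the functions $(1+\eta_j\cdot x)^s$, and computes the coefficients by the alternating direction method of multipliers (ADMM). They prove that ADMM converges for all positive parameters, and they derive a learning rate for its limit using Bernstein polynomials.

Bernstein polynomials of degree $s$ resolve details of size $s^{-1/2}$, whereas general polynomials resolve details of size $s^{-1}$. The rate in [1] therefore looks like an artifact of the proof. For the exact minimizer in dimension $d\ge2$, it is one.

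The purpose of this paper is to show that the scale $s^{-1/2}$ is a real limitation of the algorithm. For the default initialization and well-spread centers, we prove a lower bound on the excess misclassification error of every iterate within a given budget. It allows the degree, the centers, the ADMM parameters and the stopping time to depend on the data, and it covers the uniformly random centers recommended in [1]. For Fekete centers we prove a matching upper bound, up to logarithms. We also show that, with these centers, moving the data away from the origin gives the faster rate in polynomially many iterations.

Section II describes the algorithm and the idea of the proof. Section III presents two properties of the iterates and reviews related work. Section IV states the main results, and Section V concludes. The proofs are in the appendices.

## II. Motivation and Roadmap

In this section we fix the setting and explain where the obstruction comes from.

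### A. The algorithm

As in [1], the input space is
$$X=\{x\in\mathbb R^d: x(i)\ge0,\ |x|\le1\},\qquad |x|=\sum_i|x(i)|.$$
The sample $(x_i,y_i)_{i=1}^m$ is drawn i.i.d. from a distribution $\rho$ on $X\times\{-1,1\}$. We write $\ell=\log m$, $e_1$ for the first unit vector and $\mathbf 1$ for the all-ones vector. Throughout, $m$ is sufficiently large. The positive constants $c,C,C_1,\dots$ depend only on $d$ and on the parameters $q,\gamma,b$ of Section IV.

Let $K_s(\eta,x)=(1+\eta\cdot x)^s$. Given centers $\eta_1,\dots,\eta_n\in X$, put
$$f_u=\sum_ju_jK_s(\eta_j,\cdot),\qquad A_{ij}=K_s(\eta_j,x_i),\qquad F(v)=\frac1m\sum_i(1-y_iv_i)_+.$$
For $\alpha,\beta>0$, FPC starts from the default point $(u^0,v^0,w^0)=(0,y,0)$ and computes
$$
\begin{aligned}
u^{k+1}&=(\beta A^TA+\alpha I)^{-1}(\alpha u^k+\beta A^Tv^k-A^Tw^k),\\
v^{k+1}&=\arg\min_v\Big\{F(v)+\tfrac\beta2\|v-Au^{k+1}-w^k/\beta\|_2^2\Big\},\\
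w^{k+1}&=w^k+\beta(Au^{k+1}-v^{k+1}).
\end{aligned}\tag{1}
$$
The $k$-th classifier is $\operatorname{sgn}f^k$, where $f^k=f_{u^k}$ and $\operatorname{sgn}0=1$. Arithmetic is exact.

### B. Centers and budgets

**Definition 1.** The centers are *well spread* if every point of $X$ is within $\|\cdot\|_\infty$-distance $\ell^2/s$ of a center. For $B\ge\ell$, the iterate $f^k$ has *budget* $B$ if the centers are well spread and
$$1\le s\le m,\qquad n\le e^B,\qquad e^{-B}\le\alpha,\beta\le e^B,\qquad 1\le k\le e^B.$$

Thus $B=O(\log m)$ corresponds to polynomially many iterations with polynomially bounded parameters.

*Fekete centers* are $n=\binom{s+d}{d}$ points of $X$ that maximize the absolute Vandermonde determinant for polynomials of degree at most $s$. By maximality, their Lagrange polynomials satisfy $|L_j|\le1$ on $X$. Interpolation in $\eta$ gives
$$K_s(\eta,\cdot)=\sum_jL_j(\eta)K_s(\eta_j,\cdot),\tag{2}$$
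so they form a fundamental system in the sense of [1].

**Proposition 1.** (a) For each $s\le m$, draw at least $\binom{s+d}{d}$ independent uniform centers in $X$. With probability at least $1-1/m$, all these sets are well spread.

(b) Fekete centers are well spread whenever $\binom{s+d}{d}\le m$.

The proof is in Appendix B.

### C. Roadmap

The functions $K_s(\eta,x)$ can be exponentially large away from the origin, but they all equal $1$ at $x=0$. This has two consequences when $s\gg B$.

Near the origin, a combination with coefficients of size $e^{O(B)}$ that stays moderate on the data resolves only details of size about $(sB)^{-1/2}$. Away from the origin, details of size about $1/s$ cost almost nothing, so neither the proximal term nor early stopping prevents ADMM from fitting noise there.

The algorithm thus pays the variance of about $s^d$ parameters without obtaining their full approximation power. We build one distribution that exhibits both effects.

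## III. Structure of the ADMM Iterates

In this section we state two properties that hold at every step, however far the iteration is from convergence. Both are proved in Appendix A.

### A. Ridge regression and local voting

**Lemma 1.** Put $\tilde y^k=y-\beta^{-1}\big(w^{k-1}+\sum_{t<k}w^t\big)$. For every $k\ge1$,
$$(\beta A^TA+\alpha I)u^k=\beta A^T\tilde y^k,\qquad y_i\tilde y_i^k\ge1.\tag{3}$$
If $f^k$ has budget $B$, then $\|u^k\|_1\le e^{4B}$ and $\max_i|f^k(x_i)|\le e^{2B}$. Moreover,
$$\Big|\sum_i\big(\tilde y_i^k-f^k(x_i)\big)\varphi(x_i)\Big|\le2e^{-4B}\tag{4}$$
for every *cheap* function $\varphi$. Here cheap means that some $u^*$ satisfies $\|u^*\|_1\le e^{-7B}$ and $\max_i|f_{u^*}(x_i)-\varphi(x_i)|\le e^{-7B}$.

Each iterate is therefore a ridge regression on labels whose signs are unchanged.

**Lemma 2.** Let $f^k$ have budget $B$, and suppose that the indicator of a point $x^*$ is cheap. If $\sum_{i:x_i=x^*}y_i\ne0$, then $f^k(x^*)$ is nonzero and has the sign of this sum.

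### B. Related works

Learning rates for SVM with polynomial kernels were obtained by Zhou and Jetter [2] and Tong [3], on which [1] builds. The geometric noise condition is due to Steinwart and Scovel [4]. Refined upper bounds appear in [5], [6], and minimax lower bounds for regular decision boundaries in [7]. These works do not limit the number of solver iterations.

The closest idea is that of Ma and Belkin [8], who show that polynomially many gradient steps with a fixed smooth kernel reach only very smooth functions. Their obstruction is underfitting. Here the degree grows with $m$ and is freely tuned, each step solves a linear system, and only the sign of the output matters. We must therefore also prove that every larger degree overfits.

Lower bounds for ADMM in [9], [10] concern optimization errors and residuals, which do not imply bounds on misclassification. The instability of the polynomial kernel basis is studied in [11]. A related loss of resolution under coefficient constraints occurs for Fourier extensions [12]. Our zero count is in the spirit of the square-root bounds of Borwein, Erdélyi and Kós [13]. We know of no earlier lower bound on the learning rate of the iterates (1).

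## IV. Generalization Error Analysis

Let $\xi(x)=\mathbf P[y=1|x]$ and $f_c=\operatorname{sgn}(2\xi-1)$. The excess misclassification error of $\operatorname{sgn}f$ is
$$\Delta(f)=\int_{\{\operatorname{sgn}f\ne f_c\}}|2\xi-1|\,d\rho_X.$$
Let $\tau_x$ be the Euclidean distance from $x$ to $\{x'\in X:(2\xi(x)-1)(2\xi(x')-1)\le0\}$.

**Definition 2.** For $q,\gamma\in(0,\infty)$, the class $\mathcal M(q,\gamma)$ consists of the distributions such that, for some version of $\xi$ and all $t>0$,
$$\rho_X\{|2\xi-1|\le t\}\le t^q,\qquad \int_X|2\xi-1|e^{-\tau_x^2/t}\,d\rho_X\le3(4\gamma t)^\gamma.\tag{5}$$

These are the Tsybakov [14] and geometric [4] noise conditions, with constants fixed for definiteness. The geometric exponent in [1] is $2\gamma/d$. The condition printed there has weight $1$ in place of $|2\xi-1|$, and our hard distribution satisfies that stronger form too.

Put
$$\nu=\frac{q+1}{q+2},\qquad r(a)=\frac{a\nu}{a+d\nu},\qquad b^*=\frac{\nu}{2\gamma+d\nu}.$$
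Our main result is the following lower bound, proved in Appendix C.

**Theorem 1.** Let $d\ge1$, $q,\gamma\in(0,\infty)$ and $0<b<b^*$. For all large $m$ and every $B\in[\log m,m^b]$, there is $\rho\in\mathcal M(q,\gamma)$ with the following property. With probability at least $1-1/m$, **all** iterates of budget $B$ satisfy
$$\Delta(f^k)\ \ge\ (\log m)^{-C}\,(mB^d)^{-r(\gamma)}.$$

The event depends only on the sample. Hence neither cross-validation nor an oracle that knows $\rho$ can select a better iterate.

For the upper bounds, the *best of $T$ iterates* is the first minimizer of the training loss $F(Au^k)$ over $1\le k\le T$. Define $S$ by
$$(SB)^{-\gamma}=(S^d/m)^\nu.\tag{6}$$
Both sides then equal $\varepsilon_B:=(mB^d)^{-r(\gamma)}$.

**Theorem 2.** Let $d,q,\gamma,b$ be as in Theorem 1, let $m$ be large, and let $C\log m\le B\le m^b$. Take $s=\lceil S\rceil$, Fekete centers and $\alpha=\beta=1$. The best of $\lfloor e^B\rfloor$ iterates, $\hat f$, has budget $B$ and satisfies
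$$\sup_{\rho\in\mathcal M(q,\gamma)}\mathbf E\,\Delta(\hat f)\le(\log m)^C\,(mB^d)^{-r(\gamma)}.$$

The obstruction disappears when the data avoid the origin.

**Theorem 3.** Let $d,q,\gamma$ be as above and $m$ large. Replace every training and test input $x$ by $(x+\mathbf 1)/(d+1)\in X$. Take $s=\lceil m^{b^*}\rceil$, Fekete centers and $\alpha=\beta=1$. The best of $\lfloor m^C\rfloor$ iterates, $\hat f$, satisfies
$$\sup_{\rho\in\mathcal M(q,\gamma)}\mathbf E\,\Delta(\hat f)\le(\log m)^C\,m^{-r(2\gamma)}.$$
The same bound holds for an exact minimizer of the empirical hinge loss over polynomials of degree at most $s$, with or without the change of inputs.

Both theorems are proved in Appendix D. The exponent $r(2\gamma)$ is not new: Gaussian SVM come arbitrarily close to it [5, Section 8.3]. The role of Theorem 3 is to show that the loss in Theorem 1 is computational. The exponents are as follows.

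| Procedure | Exponent of $1/m$ |
|---|---|
| Bound in [1, Theorem 3] for the exact minimizer | arbitrarily close to $r(2\gamma/d)$ |
| Best iterates with $B=C\log m$ | exactly $r(\gamma)$ |
| Best iterates with $B=m^b$, $0<b<b^*$ | exactly $(1+db)\,r(\gamma)$ |
| Procedures of Theorem 3 | at least $r(2\gamma)=(1+db^*)\,r(\gamma)$ |

With a polynomial budget, the exponent of [1] is thus out of reach for $d=1$ and optimal for $d=2$. For $d\ge3$ it can be raised to $r(\gamma)$ and no further.

For example, let $d=2$ and $q=\gamma=1$, and ignore logarithms. A polynomial budget gives $m^{-2/7}$, while the exact minimizer gives $m^{-2/5}$. Closing the gap with the original inputs requires $e^B\ge\exp(m^{1/5-o(1)})$.

## V. Conclusion

For FPC with the default initialization and well-spread centers, we have found the trade-off between budget and worst-case learning rate, up to logarithms.

The results are asymptotic, and the hard distribution is finitely supported and depends on $m$ and $B$. The lower bound concerns iteration (1), with $\alpha$ and $\beta$ constant during a run. It does not cover clustered centers or other solvers for the same linear program. The upper bounds use Fekete centers, whose computation is not counted. We do not know whether exactly $\binom{s+d}{d}$ uniformly random centers attain them.

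## Appendix A. Proofs of Lemmas 1 and 2

Put $\theta=1/(m\beta)$ and $a_i^t=-y_iw_i^t/\beta$. Let $[\cdot]_0^\theta$ denote projection onto $[0,\theta]$. Solving the $v$-update coordinatewise, as in [1, Lemma 1], gives
$$a_i^0=0,\qquad a_i^t=\big[a_i^{t-1}+1-y_if^t(x_i)\big]_0^\theta.\tag{7}$$

*Proof of Lemma 1.* Let $G=\beta A^TA+\alpha I$. Then $Gu^1=\beta A^Ty$. For $k\ge1$ we have $\beta v^k=\beta Au^k-(w^k-w^{k-1})$, so
$$Gu^{k+1}=Gu^k-A^T(2w^k-w^{k-1}).$$
Summing gives the identity in (3). By (7), $1\le y_i\tilde y_i^k\le1+k\theta$. Under budget $B$ it follows that $\|\tilde y^k\|_2\le\sqrt m(1+e^{2B}/m)\le e^{2B}$.

By (3), $u^k$ minimizes $\|Au-\tilde y^k\|_2^2+(\alpha/\beta)\|u\|_2^2$. Comparison with $u=0$ gives
$$\|Au^k-\tilde y^k\|_2\le e^{2B},\qquad \|u^k\|_2\le e^{3B},\qquad(\alpha/\beta)\|u^k\|_2\le e^{3B}.$$
Thus $\|u^k\|_1\le\sqrt n\,e^{3B}\le e^{4B}$. Since $\beta AG^{-1}A^T$ is a contraction, $\|Au^k\|_2\le e^{2B}$.

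Finally, (3) gives $|\langle\tilde y^k-Au^k,Au^*\rangle|=(\alpha/\beta)|\langle u^k,u^*\rangle|\le e^{-4B}$. Replacing $Au^*$ by $(\varphi(x_i))_i$ costs at most $\sqrt m\,e^{-5B}$. This proves (4). ∎

*Proof of Lemma 2.* Let $\mathcal I=\{i:x_i=x^*\}$, and let $\mu$ be the mean of $y$ over $\mathcal I$. Negating $y$ negates all iterates, so we may assume $\mu\ge1/m$. Let $h^t$ be the mean of $\tilde y^t$ over $\mathcal I$. By (4), the errors $\epsilon_t=f^t(x^*)-h^t$ satisfy $|\epsilon_t|\le\epsilon:=2e^{-4B}$ for $t\le k$.

**Step 1: the errors accumulate linearly.** Equip $\mathbb R^{\mathcal I}$ with the root-mean-square norm, and let $P$ be the orthogonal projection onto constant vectors. Put
$$\omega^t=(w_i^t/\beta)_{i\in\mathcal I},\qquad z^t=h^t\mathbf 1+\omega^{t-1},\qquad\Psi(z)_i=-y_i[1-y_iz_i]_0^\theta.$$
Then $z^1=\mu\mathbf 1$. By (7) and the definition of $\tilde y^t$,
$$\omega^t=\Psi(z^t+\epsilon_t\mathbf 1),\quad h^{t+1}\mathbf 1=P(z^t-2\omega^t),\quad z^{t+1}=Pz^t+(I-2P)\omega^t.$$
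Each coordinate of $\Psi$ is nondecreasing and $1$-Lipschitz, so $I-2\Psi$ is nonexpansive. Hence so is the Douglas–Rachford map [15]
$$z\mapsto Pz+(I-2P)\Psi(z)=\tfrac12z+\tfrac12(2P-I)(z-2\Psi(z)).$$
Setting all $\epsilon_t$ to zero therefore changes $z^t$ by at most $(t-1)\epsilon$, and $h^k$ by at most $k\epsilon$. Since $(k+1)\epsilon<1/m$, it suffices to prove $h^t\ge\mu$ for all $t$ when all $\epsilon_t=0$.

**Step 2: the unperturbed recursion.** Put $p=(1+\mu)/2$ and $p'=1-p$. The two label classes obey $a_\pm^t=[a_\pm^{t-1}+1\mp h^t]_0^\theta$. Define
$$g^t=pa_+^t-p'a_-^t,\qquad E^t=1-\mu-\sum_{j\le t}g^j,\qquad V^t=p(E^t)^2+p'(g^t)^2.$$
Then $1-h^{t+1}=E^t-g^t$. We claim that for every $t\ge0$,
$$g^{t+1}\text{ lies between }0\text{ and }\hat g^t:=pE^t+p'g^t.\tag{8}$$

First we show what (8) implies. Both $V^{t+1}$ and $p(1-h^{t+2})^2=p(E^t-2g^{t+1})^2$ are convex functions of $g^{t+1}$. At $g^{t+1}=0$, both equal $p(E^t)^2$. At $g^{t+1}=\hat g^t$, they equal
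$$p'V^t\qquad\text{and}\qquad V^t-p'(2pE^t-\mu g^t)^2,$$
respectively. So under (8) both are at most $V^t$. Now $h^1=\mu$ and $V^0=p(1-\mu)^2$. Thus (8) at all indices below $t$ implies $h^1,\dots,h^{t+1}\ge\mu$.

It remains to prove (8), which we do by induction. Let $t_0=\lfloor\theta/(2p)\rfloor$. For $t\le t_0$, direct substitution gives $a_+^t=2p't$, $a_-^t=2pt$, $g^t=0$ and $h^{t+1}=\mu$. Next, $a_-^{t_0+1}=\theta$ and
$$g^{t_0+1}=\min\{\mu\theta,\ p'(2p(t_0+1)-\theta)\}\in[0,2pp']=[0,\hat g^{t_0}].$$
This proves (8) for $t\le t_0$.

For $t>t_0$, the induction hypothesis gives $h^1,\dots,h^{t+1}>0$, so $a_-^t=a_-^{t+1}=\theta$. Hence $g^{t+1}$ is the projection of $g^t+p(1-h^{t+1})=\hat g^t$ onto $[-p'\theta,\mu\theta]$. This interval contains $0$, so (8) follows. ∎

## Appendix B. Approximation Tools and Proof of Proposition 1

We use a standard polynomial step function; see, for example, [16]. For $0<\delta\le1$ and $L\ge1$ there is a polynomial $\sigma_{\delta,L}:[-1,1]\to[0,1]$ of degree at most $CL/\delta$ such that
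$$|\sigma_{\delta,L}(t)-1_{\{t>0\}}|\le e^{-L}\qquad(\delta\le|t|\le1).$$
Indeed, Jackson's theorem gives a polynomial $[-1,1]\to[0,1]$ of degree at most $C/\delta$ that is at most $1/4$ on $[-1,-\delta]$ and at least $3/4$ on $[\delta,1]$. Compose it with $p\mapsto\mathbf P[\mathrm{Bin}(N,p)>N/2]$, where $N=\lceil8L\rceil$, and apply Hoeffding's inequality.

*Proof of Proposition 1.* We may assume $\delta:=\ell^2/s<1$.

(a) Take a $\delta/2$-net of $X$ with at most $Cm^d$ points. For a net point $z$, the set $(1-\delta/2)z+(\delta/2)X\subset X$ lies within $\delta/2$ of $z$ and has relative volume $(\delta/2)^d$. Since $n\ge s^d/d!$, it contains no center with probability at most $\exp(-c\ell^{2d})$. A union bound over $z$ and $s$ finishes the proof.

(b) Suppose that no center is within $\delta$ of $z\in X$. With $\sigma=\sigma_{\delta/4,2\ell}$, put
$$p(\eta)=\prod_i\sigma\Big(\frac{\eta(i)-z(i)}2+\frac\delta4\Big)\sigma\Big(\frac{z(i)-\eta(i)}2+\frac\delta4\Big).$$
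This polynomial has degree at most $Cs/\ell\le s$. It satisfies $p(z)\ge1/2$ and $|p(\eta_j)|\le m^{-2}$ for all $j$. Lagrange interpolation gives $p(z)\le nm^{-2}\le1/m$, a contradiction. ∎

An *exponential sum of degree* $N$ is a function $H(t)=\sum_{j=0}^Nb_je^{jt}$, and we write $\|H\|=\sum_j|b_j|$. An *$(a,a')$-ramp* is a measurable function $[0,1]\to[0,1]$ that equals $0$ for $t\le a$ and $1$ for $t\ge a'$.

**Lemma 3.** Let $L\ge1$, $0\le a\le1$ and $e^{-L}\le R\le1$. There is an exponential sum $H$ of degree at most $CL/(R(a+R))$, with $\|H\|\le e^{-L}$, that is uniformly within $e^{-L}$ of an $(a,a+R)$-ramp.

*Proof.* Let $t_0$ be the midpoint of $[\cosh a,\cosh(a+R)]$. Put
$$\delta=\frac{\cosh(a+R)-\cosh a}{8}\ge\frac{R(a+R)}{16}.$$
For $L'=C'L$, expand
$$\sigma_{\delta,L'}\big((\cosh t-t_0)/4\big)=\sum_{|j|\le N}b_je^{jt},\qquad N\le CL'/\delta.$$
On $[0,1]$ this function is within $e^{-L'}$ of an $(a,a+R)$-ramp. For imaginary $t$ we have $-1\le\cosh t\le1\le\cosh a$, so its values lie in $[0,e^{-L'}]$. Its Fourier coefficients therefore satisfy $|b_j|\le e^{-L'}$.

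Delete the terms with $j<0$ to obtain $H$. The norm and the total error are at most $(N+1)e^{-L'}$. Since $N\le CL'e^{2L}$, this is at most $e^{-L}$ when $C'$ is large. ∎

**Lemma 4.** Let $d\Gamma_s(z)=z^se^{-z}dz/s!$, a probability measure on $(0,\infty)$. If $\lambda\in[0,\infty)^d$ and $|\lambda|\le s/16$, then
$$\sup_{x\in X}\Big|e^{\lambda\cdot x}-\int_{s/16}^\infty K_s(\lambda/z,x)\,d\Gamma_s(z)\Big|\le e^{-s}.$$

*Proof.* With $t=\lambda\cdot x\in[0,s/16]$, the integral equals
$$\frac1{s!}\int_{s/16}^\infty(z+t)^se^{-z}\,dz=e^t\,\Gamma_s\big([s/16+t,\infty)\big).$$
The error is at most $e^{s/16}(s/8)^s/s!\le(e^{17/16}/8)^s\le e^{-s}$. ∎

All points $\lambda/z$ in this integral belong to $X$.

## Appendix C. Proof of Theorem 1

Put $\kappa=\ell^{-3}$. Call $\lambda\in[0,\infty)^d$ *admissible* if $|\lambda|\le s/256$ and $\max_i\lambda(i)\le2\min_i\lambda(i)$. Our first tool supplies cheap functions for all well-spread centers.

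**Lemma 5.** Let $s\ge\ell^3$ and $B\ge\ell$. Assume that the centers are well spread and that all $x_i$ lie in $\kappa X\cup\{e_1\}$. Suppose that $\varphi(e_1)=0$ and that, at the sample points in $\kappa X$, the function $\varphi$ is within $e^{-8B}$ of a finite sum $\sum_\lambda b_\lambda e^{\lambda\cdot x}$. If all the $\lambda$ are admissible and $\sum|b_\lambda|\le e^{-8B}$, then $\varphi$ is cheap.

*Proof.* By linearity, it suffices to find for each admissible $\lambda$ a vector $u$ with
$$\|u\|_1\le4,\qquad\sup_{x\in\kappa X}|f_u(x)-e^{\lambda\cdot x}|\le6,\qquad f_u(e_1)=0.\tag{9}$$
Let $J=\{j:\eta_j(1)\le1/8\}$. Let $U\subset C(\kappa X)$ consist of the functions within uniform distance $3$ of some $f_u$ with $u$ supported on $J$ and $\|u\|_1\le2$. The set $U$ is closed, convex and symmetric.

**Step 1: $K_s(\eta,\cdot)\in U$ for $\eta=\lambda/z$ and $z\ge s/16$.** Take a signed measure $\mu$ on $\kappa X$ of total variation $1$, and put $g(\zeta)=\int K_s(\zeta,x)\,d\mu(x)$. By the Hahn–Banach theorem, it suffices to prove
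$$|g(\eta)|\le2\max_{j\in J}|g(\eta_j)|+3.\tag{10}$$
Let $D=\kappa s\|\eta\|_\infty$. Since $|g(\eta)|\le e^D$, we may assume $D>1$. Then $\eta(i)>\ell^3/(2s)$ for every $i$.

Put $Q_t=\prod_i[(1-t)\eta(i),(1+t)\eta(i)]$. As $|\eta|\le1/16$, we have $Q_1\subset X/8$. On $Q_1$, the homogeneous part of $g$ of degree $j$ is at most $(2D)^j/j!$ in modulus. The truncation $\tilde g$ of $g$ at degree $N=\lceil12D\rceil$ therefore satisfies $|g-\tilde g|\le1$ and $|\tilde g|\le e^{2D}$ there. Define
$$p(\zeta)=\tilde g(\zeta)\prod_i\Big(1-\big(\zeta(i)/\eta(i)-1\big)^2\Big)^N,\qquad M=\max_{Q_1}|p|.$$
Then $|g(\eta)|\le M+1$, so we may assume $M>1$.

On $Q_1\setminus Q_{1/2}$ we have $|p|\le e^{2D}(3/4)^N\le1$. Hence the maximum is attained at some $\zeta^*\in Q_{1/2}$. Choose a center $\eta_j$ within $\ell^2/s$ of $\zeta^*$. It lies in $Q_{3/4}$, so $j\in J$.

The polynomial $p$ has degree at most $3N$ in each variable. Bernstein's inequality gives
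$$|\partial_ip|\le CNM/\eta(i)\le C\kappa sM\quad\text{on }Q_{3/4}.$$
Thus $|g(\eta_j)|+1\ge|p(\eta_j)|\ge M(1-C/\ell)\ge M/2$, which proves (10).

**Step 2: the value at $e_1$.** By Step 1 and Lemma 4, $e^{\lambda\cdot x}$ is within $4$ on $\kappa X$ of some $f_u$ with $u$ supported on $J$ and $\|u\|_1\le2$. In particular, $|f_u(e_1)|\le2(9/8)^s$.

Choose a center $\eta_*$ with $\eta_*(1)\ge1/2$, and subtract the multiple of $K_s(\eta_*,\cdot)$ that cancels $f_u(e_1)$. Its coefficient is at most $2(3/4)^s$ in modulus. Its size on $\kappa X$ is at most $2(3(1+\kappa)/4)^s\le2$. This proves (9). ∎

Our second tool counts zeros near the origin.

**Lemma 6.** Let $0<a\le a'\le1$ and $\Lambda\ge1$. Suppose that a polynomial $P$ satisfies

1. $|P(z)|\le e^\Lambda\max\{1,|1+z|\}^s$ for all $z\in\mathbb C$;
2. $|P|\le e^\Lambda$ on $[a,a']$;
3. $\max_{[0,a]}|P|\ge1/2$.

Then $P$ has at most $C\big(\Lambda+(sa^2/a')\log(e/a)\big)$ zeros in $[0,a]$.

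*Proof.* Put $M=\log(2\max_{[0,a]}|P|)\ge0$. On both coordinate axes,
$$\log|P(z)|\le\Lambda+M+(s/a')\log(1+|z|^2).$$
On $[0,a']$ this follows from condition 2 and the definition of $M$. Elsewhere it follows from condition 1, where for $x\ge a'$ we use $1+x\le(1+x^2)^{1/a'}$.

The map $t=z^2$ takes each quadrant onto a half-plane. There $P(\sqrt t)$ is analytic, continuous up to the boundary and of polynomial growth. So $\log|P(\sqrt t)|$ is at most the Poisson integral of its boundary values. If $Y$ is a standard Cauchy variable, the Poisson integral of $\log(1+|\cdot|)$ at $t$ is
$$\mathbf E\log\big(1+|\operatorname{Re}t+Y\operatorname{Im}t|\big)\le C|t|\log(e+1/|t|).$$
Consequently
$$\log|P(z)|\le\Lambda+M+C(sa^2/a')\log(e/a)\qquad(|z|\le3a).$$
Apply Jensen's formula on the disc of radius $2a$ centered at a maximizer of $|P|$ on $[0,a]$. The value of $\log|P|$ at the center is $M-\log2$, and each zero in $[0,a]$ contributes at least $\log2$. ∎

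*Proof of Theorem 1.* From (6) and $b<b^*$ we have
$$S\ge m^cB,\qquad S^d/m=\varepsilon_B^{1/\nu}\le m^{-c}\varepsilon_B.\tag{11}$$

**Step 1: the distribution.** Put
$$R=\sqrt{B/S},\qquad N_c=4\lceil B\ell^7\rceil,\qquad h=R/N_c,$$
$$N_0=\lfloor S\ell^{-5}\rfloor,\qquad N=N_0^d,\qquad\delta=(N/m)^{1/(q+2)}.$$
Then $R,\delta\le m^{-c}$ and $N\ge m^c$. By (6),
$$h^{2\gamma}\ge c\,\ell^{-14\gamma}\varepsilon_B,\qquad\delta^{q+1}\ge c\,\ell^{-5d}\varepsilon_B.\tag{12}$$
The marginal $\rho_X$ has four disjoint parts.

- The *comb* consists of the points $jhe_1$, $1\le j\le N_c$, each of mass $h^{2\gamma}/N_c$.
- The *guards* are the points $te_1$, where $t$ runs over the $\lfloor S\rfloor+1$ Chebyshev nodes of $[2R,\kappa/4]$. Each has mass $\ell^2/m$.
- The *grid* is $\{t_1,\dots,t_{N_0}\}^d$, where $t_j=\frac\kappa{2d}(1+j/N_0)$. Each point has mass $\delta^q/N=1/(m\delta^2)$ and satisfies $\kappa/2<|x|\le\kappa$.
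- The remaining mass is at $e_1$.

Set $\xi=0$ on the slabs $\{|x(1)-jh|<h/2\}$ with $j$ odd and $1\le j<N_c$. Set $\xi=(1+\delta)/2$ on the grid and $\xi=1$ elsewhere. The labels along the comb then alternate.

Only the grid is noisy, and its mass is $\delta^q$. So the first condition in (5) holds.

We have $\tau_x\ge h/2$ on the comb and the guards, $\tau_x\ge\kappa/(4d)$ on the grid, and $\tau_{e_1}\ge1/2$. By (11) and (12), the guards have total mass $o(h^{2\gamma})$. Thus
$$\int\tau_x^{-2\gamma}\,d\rho_X\le2\cdot4^\gamma+o(1)\le3\cdot4^\gamma.$$
Since $e^{-\tau^2/t}\le(\gamma t/\tau^2)^\gamma$, the second condition in (5) holds, even with weight $1$.

**Step 2: the event.** We claim that, with probability at least $1-1/m$, every guard is sampled and at least $N/20$ grid points have a negative label sum.

Each guard is missed with probability at most $e^{-\ell^2}$. By Chernoff's bound, every grid point is sampled between $\delta^{-2}/2$ and $2\delta^{-2}$ times, except with probability at most $2Ne^{-c\delta^{-2}}$.

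Given such inputs, the label sums are independent. By the Berry–Esseen theorem, each is negative with probability at least $\mathbf P[\mathcal N(0,1)<-\sqrt2]-o(1)>1/15$. Hoeffding's inequality proves the claim.

Fix a sample in this event and any iterate $f^k$ of budget $B$. The rest of the proof is deterministic.

**Step 3: degrees $s\ge S$ overfit the grid.** For a grid point $x^*$, put $\lambda_0=S/(512d)$ and
$$H(x)=e^{\lambda_0(|x|-|x^*|)}\prod_{i=1}^d\ \prod_{j:\,t_j\ne x^*(i)}\frac{e^{x(i)}-e^{t_j}}{e^{x^*(i)}-e^{t_j}}.$$
On the grid, $H$ is the indicator of $x^*$. Its exponents have all coordinates in $[\lambda_0,2\lambda_0]$, so they are admissible.

For each fraction, both the absolute coefficient sum and the modulus on $\kappa X$ are at most $8dN_0/\kappa\le m$. The comb and the guards satisfy $|x|\le\kappa/4$. Hence the absolute coefficient sum of $H$, and its modulus at those points, are at most
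$$m^{dN_0}e^{-\lambda_0\kappa/4}\le\exp\big(dS\ell^{-4}-cS\ell^{-3}\big)\le e^{-8B},$$
where we used (11).

By Lemma 5, the indicator of $x^*$ is cheap. By Lemma 2, $f^k$ is negative at every grid point with a negative label sum. Since $f_c=1$ on the grid,
$$\Delta(f^k)\ge\delta^{q+1}/20.\tag{13}$$

**Step 4: degrees $s<S$ cannot follow the comb.** Let $P(t)=f^k(te_1)$. We claim that either $P\equiv0$ or $P$ has at most $N_c/4$ zeros in $[0,R]$. This is clear if $s\le N_c/4$, so assume $s>B\ell^7$.

Put $a=C_1\sqrt{B/s}$, where $C_1\ge2$ is a large constant. Then $2R\le a$ and $4a\le\kappa/4$. Apply Lemma 3 with $L=9B$ to obtain an $(a,2a)$-ramp $G_1$ and a $(3a,4a)$-ramp $G_2$. Their exponential sums have degree at most $CB/a^2\le s/(256d)$. Lemma 5 therefore shows that
$$\varphi(x)=G_1(|x|)-G_2(|x|)$$
is cheap.

The function $\varphi$ is nonnegative, and among the sample points it is nonzero only at guards. There $\tilde y_i^k\ge1$ by (3). The guards leave no gap longer than $1/S<a$ in $[2R,\kappa/4]$, so some guard has $|x|\in[2a,3a]$ and $\varphi(x)=1$. Now (4) gives
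$$\sum_if^k(x_i)\varphi(x_i)\ge\sum_i\varphi(x_i)-2e^{-4B}\ge\frac12\sum_i\varphi(x_i).$$
Hence $\max_{[0,4a]}P\ge1/2$.

By Lemma 1, $|P|\le e^{2B}$ at all the Chebyshev nodes, and there are more than $s$ of them. Their Lebesgue constant is $O(\log S)$, so $|P|\le e^{3B}$ on $[2R,\kappa/4]$. Also $\|u^k\|_1\le e^{4B}$, and convexity gives $|1+\eta_j(1)z|\le\max\{1,|1+z|\}$.

Thus Lemma 6 applies with endpoints $4a$ and $\kappa/4$ and with $\Lambda=4B$. It bounds the number of zeros in $[0,4a]\supset[0,R]$ by $CB\ell^4\le N_c/4$. This proves the claim.

Among the $N_c/2$ disjoint intervals $[(2j-1)h,2jh]$, at least $N_c/4$ therefore have constant $\operatorname{sgn}P$. Each of these has a misclassified endpoint, so
$$\Delta(f^k)\ge h^{2\gamma}/4.\tag{14}$$
The theorem follows from (12), (13) and (14). ∎

## Appendix D. Proofs of Theorems 2 and 3

Write $\mathcal E_D(f)=\frac1m\sum_i(1-y_if(x_i))_+$. We begin with a standard estimate.

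**Lemma 7.** Let $\rho\in\mathcal M(q,\gamma)$ and $n=\binom{s+d}{d}$. With probability at least $1-1/m$, every polynomial $f$ of degree at most $s$ satisfies
$$\Delta(f)\le2\big(\mathcal E_D(f)-\mathcal E_D(f_c)\big)+C(n\ell/m)^\nu.$$

*Proof.* The two families of sets $\{(x,y):\operatorname{sgn}f(x)\ne f_c(x),\ y=\pm f_c(x)\}$ have VC dimension at most $n$. By the relative deviation inequalities [17, Theorem 5.1], with probability at least $1-1/m$, the empirical measure of every such set $W$ differs from $\rho(W)$ by at most
$$C\big(\sqrt{\rho(W)n\ell/m}+n\ell/m\big).$$
By (5), $\rho(W)\le\inf_{t>0}(t^q+\Delta(f)/t)\le2\Delta(f)^{q/(q+1)}$.

Let $\Delta_D(f)$ be the empirical error of $\operatorname{sgn}f$ minus that of $f_c$. Young's inequality gives $\Delta(f)\le2\Delta_D(f)+C(n\ell/m)^\nu$. Apply this to $f-t$ and integrate over $t\in[-1,1]$. The lemma follows from the elementary bounds
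$$\Delta(f)\le\int_{-1}^1\Delta(f-t)\,dt,\qquad\int_{-1}^1\Delta_D(f-t)\,dt\le\mathcal E_D(f)-\mathcal E_D(f_c).\qquad∎$$

Let $\Theta(t)$ be either $t$ or $(1+t)/(d+1)$, acting coordinatewise on inputs. The next lemma reduces both theorems to the construction of ramps.

**Lemma 8.** Let $\binom{s+d}{d}\le m$, $C_2\ell\le B\le s$ and $1/m\le h\le1/4$, where $C_2=8(2d+1)$. Suppose that for every $a\in[0,1]$ there is an exponential sum $H_a$ such that

- $H_a$ has degree at most $s/(16d)$ and $\|H_a\|\le e^{B/(8d)}$;
- $H_a\circ\Theta$ is uniformly within $m^{-d-2}$ of an $(a-h,a+h)$-ramp.

Run (1) on the inputs $\Theta(x_i)$ with Fekete centers and $\alpha=\beta=1$. Let $\hat f$ be the best of $\lfloor e^B\rfloor$ iterates, composed with $\Theta$. Then for every $\rho\in\mathcal M(q,\gamma)$,
$$\mathbf E\,\Delta(\hat f)\le C\big(h^{2\gamma}+(s^d\ell/m)^\nu\big).$$
The same bound holds for an exact minimizer of $\mathcal E_D$ over polynomials of degree at most $s$.

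*Proof.* **Step 1: a comparison function.** Let $M=\lfloor1/(2h)\rfloor$. Let $G_j$ be the ramp for $a=j/M$, $1\le j<M$, and put $G_0=1$ and $G_M=0$. The functions $\psi_j=G_{j-1}-G_j$ are nonnegative and sum to $1$. Each is supported in an interval of length at most $6h$.

For each product of these intervals that meets $X$, choose a point $z_{\mathbf j}\in X$ in it. Put
$$G(x)=\sum_{\mathbf j}f_c(z_{\mathbf j})\prod_i\psi_{j_i}(x(i)).$$
Then $|G|\le1$ on $X$, and $G(x)=f_c(x)$ whenever $\tau_x>6\sqrt d\,h$. By (5),
$$\mathbf E\big[\mathcal E_D(G)-\mathcal E_D(f_c)\big]=\int|G-f_c|\,|2\xi-1|\,d\rho_X\le Ch^{2\gamma}.\tag{15}$$

Replacing each ramp by the corresponding $H_a\circ\Theta$ changes $G$ by at most $1/m$. The result is a sum $\sum b_\lambda e^{\lambda\cdot\Theta(x)}$ with $\lambda\ge0$, $|\lambda|\le s/16$ and $\sum|b_\lambda|\le(2m)^de^{B/8}$. Lemma 4 and (2) now give $u^\circ$ with
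$$\|u^\circ\|_1\le m(2m)^de^{B/8}\le e^{B/4},\qquad\sup_X|f_{u^\circ}\circ\Theta-G|\le2/m.$$

**Step 2: the iterates match its loss.** We use the usual ADMM energy argument; compare [18] and [1, Appendix A]. Let $p^k=(u^k,v^k,w^k)$ and $p^\circ=(u^\circ,Au^\circ,0)$. Write $(\dot u,\dot v,\dot w)=p^{k+1}-p^k$. The updates give
$$A^Tw^{k+1}=-\dot u-A^T\dot v,\qquad Au^{k+1}=v^{k+1}+\dot w.$$
Moreover $w^k\in\partial F(v^k)$ for all $k\ge0$, so $\langle\dot v,\dot w\rangle\ge0$. Hence
$$
\begin{aligned}
F(v^{k+1})-F(Au^\circ)&\le\langle w^{k+1},v^{k+1}-Au^\circ\rangle\\
&=-\langle p^{k+1}-p^k,p^{k+1}-p^\circ\rangle-\langle\dot v,\dot w\rangle\\
&\le\tfrac12\|p^k-p^\circ\|_2^2-\tfrac12\|p^{k+1}-p^\circ\|_2^2.
\end{aligned}
$$
We have $\|p^0-p^\circ\|_2^2\le e^{B/2}+9m$. Summing shows that $F(v^k)\le F(Au^\circ)+1/m$ for some $1\le k\le\lfloor e^B\rfloor$. By (7), $\|Au^k-v^k\|_\infty\le1/m$. It follows that
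$$\mathcal E_D(\hat f)\le\mathcal E_D(G)+4/m.$$
An exact minimizer satisfies this inequality too. Apply Lemma 7, take expectations and use (15). The exceptional event contributes $O(1/m)$. ∎

*Proof of Theorem 2.* By (11), $\binom{s+d}{d}\le m$ and $s\ge m^cB$. By Proposition 1(b), the iterates have budget $B$. Take $\Theta(t)=t$ and
$$R=C_3\sqrt{B/s},\qquad h=R\min\{1,\ell^3/B\}\le C_3\ell^3(sB)^{-1/2}.$$
By (6), it suffices to construct the sums $H_a$ of Lemma 8.

Lemma 3 with $L=B$ gives sums $H_+$ and $H_-$ within $e^{-B}$ of an $(a,a+R)$-ramp $G_+$ and an $(a-R,a)$-ramp $G_-$. If $a<R$, take $H_-=G_-=1$ instead. Both sums have norm at most $1$. For large $C_3$, their degrees are at most $s/(32d)$.

If $B\le\ell^3$, take $H_a=H_+$. Otherwise put
$$\Phi(t)=\sigma_{h/(3R),\,(d+3)\ell}\Big(\frac{e^t-e^a}{3R}\Big),\qquad H_a=\Phi H_-+(1-\Phi)H_+.$$
The degree of $\Phi$ is $N\le CB/\ell^2\le s/(32d)$. A polynomial of degree $N$ bounded by $1$ on $[-1,1]$ has absolute coefficient sum at most $C^N$. So $\|\Phi\|$ and $\sup_{[0,1]}|\Phi|$ are at most $(C/R)^N\le e^{CB/\ell}$.

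Thus $H_a$ has the required degree and norm. It is also within $3e^{CB/\ell-B}\le m^{-d-3}$ of
$$\tilde G=\Phi G_-+(1-\Phi)G_+.$$
It remains to compare $\tilde G$ with a ramp. We use $|t-a|\le|e^t-e^a|\le3|t-a|$ on $[0,1]$.

- If $|t-a|>R$, then $\tilde G=G_\pm=1_{\{t>a\}}$.
- If $|t-a|\le R$, then $\Phi\in[0,1]$, so $\tilde G\in[0,1]$.
- If $a-R\le t\le a-h$, then $G_+=0$ and $\Phi\le m^{-d-3}$.
- If $a+h\le t\le a+R$, then $G_-=1$ and $1-\Phi\le m^{-d-3}$.

Hence $\tilde G$ is within $m^{-d-3}$ of an $(a-h,a+h)$-ramp, and Lemma 8 applies. ∎

*Proof of Theorem 3.* Take $\Theta(t)=(1+t)/(d+1)$, $B=C_2\ell$ and $h=C_4\ell/s$. Since $db^*<1$, we have $\binom{s+d}{d}\le m$.

Apply Lemma 3 at the point $\Theta(a)$, with $R=h/(d+1)$ and $L=(d+2)\ell$. Because $\Theta(a)\ge1/(d+1)$, the degree is at most $C\ell/h$, which is at most $s/(16d)$ for large $C_4$. Lemma 8 gives
$$\mathbf E\,\Delta(\hat f)\le C\big((\ell/s)^{2\gamma}+(s^d\ell/m)^\nu\big)\le\ell^Cm^{-r(2\gamma)}.$$
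It gives the same bound for an exact minimizer, whose hypothesis space is unchanged by $\Theta$. ∎
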